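# Dimension-Free Global Convergence of Schubert's Method with a Grid Search for Sparse Nonlinear Equations under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schubert's method with a line search converges globally when the Jacobian is Lipschitz continuous and nonsingular on a bounded level set, but it may need as many iterations as there are unknowns. We replace the line search by a derivative-free grid search. We assume only a two-sided error bound with condition number $\kappa$, which follows from the hypothesis above. If each equation contains at most $p$ unknowns and each unknown occurs in at most $q$ equations, every iteration halves the residual and uses $O(\kappa^{p+4})$ function evaluations, with a constant that depends only on $p$ and $q$. The convergence is superlinear if the Jacobian is Lipschitz continuous and nonsingular near the limit. When the upper bound on the residual holds on the whole space, a randomized search removes the dependence on $q$. For banded and mesh patterns, $O(\kappa^p\ln 2\kappa)$ evaluations per iteration suffice, and the search takes linear time for fixed $\kappa$. Under the error bound alone, no method can lower the exponent $p$ on a pattern that contains the diagonal.

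## 1. Introduction

We study the cost of solving a large sparse system
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$
from a remote starting point $x_0$, using only values of $F$. The component $F_i$ depends only on the unknowns in a known set $S_i\subset\{1,\dots,n\}$. We write $v(i)$ for the vector obtained from $v$ by setting the entries outside $S_i$ to zero. Schubert [1] adapted Broyden's method [2] to this structure. Given a step $t_k$ and $y_k=F(x_k+t_k)-F(x_k)$, his update of the approximate Jacobian is
$$B_{k+1}=B_k+\sum_{i:\,t_k(i)\ne0}\frac{e_i^T(y_k-B_kt_k)}{\|t_k(i)\|^2}\,e_i\,t_k(i)^T, \tag{2}$$
where $e_i$ is the $i$th coordinate vector.

Marwil [3] proved local superlinear convergence. Cao [4] combined a relaxed form of (2) with the line search of Li and Fukushima [5]. This gives global and superlinear convergence when $F'$ is Lipschitz continuous and nonsingular on a bounded level set. The same line search has been used for multipoint secant methods [6]. Many of the iteration counts reported in [4] hardly change as $n$ grows from 50 to 20000, but the theory there is asymptotic. This raises the question whether sparsity permits a *global* bound on the number of evaluations that is independent of $n$.

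The quantitative results known to us do not answer it. The explicit rates of Lin, Ye, and Zhang [7] are local. The global rates of Jiang and Mokhtari [8] allow sparse updates but require a monotone $F$. For damped Newton methods, the number of damped steps is bounded in terms of $L\beta^2\|F(x_0)\|$, where $L$ is a Lipschitz constant of $F'$ and $\beta$ bounds $\|F'(x)^{-1}\|$ [9]. This quantity grows like $\sqrt n$ when every equation has a residual of order one. Lower complexity bounds for Gauss–Newton methods are given in [10]. Without sparsity, even an orthogonal linear system requires of the order of $n$ evaluations [11].

We answer the question affirmatively, under a hypothesis weaker than that of [4]. We assume that $\|F(x)\|$ is comparable to the distance from $x$ to the solution set, with condition number $\kappa$ (Assumption 1). The map need not be differentiable, and $\|F\|$ may have local minimizers that are not solutions. Let $p$ and $q$ be the largest numbers of entries in a row and in a column of the pattern. For the task of reaching $\|F(x)\|\le\varepsilon\|F(x_0)\|$, $0<\varepsilon<1/2$, we prove the following.

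1. Schubert's method with a deterministic grid search needs at most $C(p,q)\,\kappa^{p+4}\ln(1/\varepsilon)$ evaluations. It converges superlinearly if $F'$ is Lipschitz continuous and nonsingular near the limit.
2. If the upper bound on $\|F\|$ holds on all of $\mathbb R^n$, a randomized search needs $(2p\kappa)^{O(p)}\ln(1/\varepsilon)$ evaluations in expectation, even with dense columns.
3. For every pattern containing the diagonal, $\kappa\ge64$, and $\varepsilon\le1/(2\kappa)$, every method needs $\Omega((\kappa/32)^p\ln(1/\varepsilon)/\ln\kappa)$ evaluations on some problem satisfying the error bound. For banded and mesh patterns with a fixed stencil, our method attains this up to a factor $O(\ln^2\kappa)$.
4. For banded and mesh patterns with fixed stencil and $\kappa$, the task takes $O(n\ln(1/\varepsilon))$ arithmetic operations. For general patterns it is NP-hard, even with $p$, $q$, and $\kappa$ fixed.

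Several ingredients are classical. Perturbing unrelated unknowns simultaneously goes back to Curtis, Powell, and Reid [12], and Price and Toint [13] recombine element values in a pattern search. Dynamic programming on grids around the current iterate appears in [14], and discretization under bounded treewidth in [15]. Refining a grid is known to give a linear rate under a two-sided growth condition, with a constant exponential in $n$ [16].

The difficulty in removing $n$ is that the entries of the error may have very different sizes, so each equation needs a grid of the right scale. Lemma 6 shows that these scales can be read from the residual. It is a nonlinear, derivative-free relative of the decay estimates of Demko, Moss, and Smith [17].

Section 2 contains the hypothesis and some preliminary facts. Section 3 presents the algorithm and its convergence. Section 4 treats dense columns, and Section 5 gives the lower bound and the arithmetic cost. We close with some remarks in Section 6.

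## 2. Schubert's Update and the Error Bound

We use the following notation.

1. $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\|\cdot\|_F$ is the Frobenius norm.
2. For an index set $V$, the vector $v_V$ equals $v$ on $V$ and vanishes elsewhere.
3. The sets $S_i$ are nonempty and cover $\{1,\dots,n\}$. Two indices are *neighbors* if they lie in a common $S_i$. Each index has at most $D=pq$ neighbors, itself included.
4. $Z$ is the space of matrices whose $i$th row is supported in $S_i$ for every $i$.
5. $X^*=F^{-1}(0)$, $\operatorname{dist}(x)$ is the distance from $x$ to $X^*$, and $r_0=\|F(x_0)\|>0$.

One *evaluation* returns the whole vector $F(x)$ at one point of $\mathbb R^n$.

If $B_k,A,J\in Z$ and $y_k=At_k$ with $t_k\neq0$, then (2) gives $B_{k+1}\in Z$ and Marwil's inequality [3]
$$\|B_{k+1}-J\|_F^2\le\|B_k-J\|_F^2-\frac{\|(B_k-J)t_k\|^2}{\|t_k\|^2}+\|A-J\|_F^2 . \tag{3}$$
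Indeed, in row $i$ the update replaces the component of $B_k-J$ along $t_k(i)$ by that of $A-J$, and $\|t_k(i)\|\le\|t_k\|$.

**Assumption 1.** The set $X^*$ is nonempty and closed. There are constants $\beta,M>0$, with $\kappa=\beta M\ge1$, such that

(i) $\operatorname{dist}(x)\le\beta\|F(x)\|$ whenever $\|F(x)\|\le r_0$;

(ii) $\|F(x)\|\le M\operatorname{dist}(x)$ whenever $M\operatorname{dist}(x)\le r_0$.

The next lemma shows that this covers the setting of [4].

**Lemma 2.** *Let $F$ be continuously differentiable, let $\Omega=\{x:\|F(x)\|\le r_0\}$ be bounded, and let $F'$ be nonsingular on $\Omega$. Then Assumption 1 holds with $\beta=\max_\Omega\|F'(x)^{-1}\|$ and $M=\max_\Omega\|F'(x)\|$.*

*Proof.* Let $x\in\Omega$. A solution of $\dot z=-F'(z)^{-1}F(x)$, $z(0)=x$, satisfies $F(z(t))=(1-t)F(x)$. It stays in the compact set $\Omega$ and therefore extends to $t=1$. It ends at a zero and has length at most $\beta\|F(x)\|$. This proves (i).

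Now let $M\operatorname{dist}(x)\le r_0$, and let $x^*$ be a zero nearest to $x$. Let $t\in[0,1]$ be maximal such that the segment from $x^*$ to $x_t=x^*+t(x-x^*)$ lies in $\Omega$. Then $\|F(x_t)\|\le tM\operatorname{dist}(x)$. If $t<1$, this is less than $r_0$, contrary to maximality. Hence $t=1$, which proves (ii). □

Assumption 1 is strictly weaker than the hypothesis of Lemma 2. Take
$$F_i(x)=x_i+2\sin x_i+\tfrac18(x_{i-1}+x_{i+1}),$$
omitting terms whose index is out of range. Since $-1/4\le(\sin t)/t\le1$, we have $\|x\|/4\le\|F(x)\|\le13\|x\|/4$. Thus $\kappa=13$ for every $n$ and every starting point. The symmetric matrix $F'$ is positive definite at $0$ but not at $\pi e_1$, so it is singular somewhere.

No choice of step lengths makes Schubert's method dimension-free. The following adapts a standard example for GMRES [18].

**Example 3.** Let $F(x)=(x_n-1,x_1,\dots,x_{n-1})^T$, with $S_1=\{n,1\}$ and $S_i=\{i-1,i\}$ for $i>1$. Here $p=q=2$ and $\kappa=1$. Start at the origin with $B_0=I$, and let each step be any multiple of a solution of $B_kd=-F(x_k)$. By induction, the $k$th iterate lies in $\operatorname{span}\{e_1,\dots,e_k\}$, and the rows $i\ge k+2$ of $B_k$ are those of $I$. Hence the first residual equals $-1$ for all $k<n$, and $\|F\|$ has not decreased. The same holds for the relaxed update used in [4].

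## 3. The Algorithm

Fix a metric $\varrho$ on the indices, possibly taking the value $\infty$, such that neighbors are at distance at most 1. Fix $\lambda>1$ and $\Gamma\geq1$ with
$$\sum_{j}\lambda^{-2\varrho(j,j')}\le\Gamma^2\quad\text{for every }j'. \tag{4}$$
We use two choices.

*General patterns.* Let $\varrho$ be the distance in the graph of neighbors. At most $D^l$ indices are at distance $l$ from a given one, so (4) holds with $\lambda=2D$ and $\Gamma=2$.

*Mesh patterns.* Here the unknowns are indexed by the points of a box in $\mathbb Z^\nu$, and neighbors satisfy $\|j-j'\|_1\le b$ for an integer $b\geq 1$. Banded patterns have $\nu=1$. Put $\varrho(j,j')=\|j-j'\|_1/b$. Since $\sum_{l\in\mathbb Z}\lambda^{-2|l|/b}\le1+b/\ln\lambda$, (4) holds with $\lambda=\exp(\kappa^{-4})$ and $\Gamma=(1+b\kappa^4)^{\nu/2}$.

The *envelope* of a vector $v$ is defined by $\hat v_j=\max_{j'}\lambda^{-\varrho(j,j')}|v_{j'}|$. By (4) and the triangle inequality,
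$$|v_j|\le\hat v_j,\qquad \|\hat v\|\le\Gamma\|v\|,\qquad \hat v_j\le\lambda\hat v_{j'}\ \text{ for neighbors }j,j'. \tag{5}$$
Finally, put
$$K=256D\kappa^2\Gamma\lambda^{2052\kappa^4},\qquad W=D\,(33\kappa\sqrt D)^p\,(2\log_2K+1). \tag{6}$$

**Algorithm 4** (grid search at $x$).

*Step 1.* Compute
$$w_j=\beta\Big(\sum_{i:\,j\in S_i}F_i(x)^2\Big)^{1/2},\qquad m=\hat w,\qquad \mu_i=\max_{j\in S_i}m_j .$$

*Step 2.* Let $Y_i$ consist of $0$ and all vectors $hz$, where $h\in[\mu_i/K,K\mu_i]$ is an integer power of 2, and $z$ is an integer vector supported in $S_i$ with $\|z\|_\infty\le16\kappa\sqrt D$. Tabulate $F_i(x+y)$ for all $i$ and all $y\in Y_i$.

*Step 3.* Call $s$ *admissible* if $s(i)\in Y_i$ for all $i$. Return an admissible $s$ that minimizes
$$\|F(x+s)\|^2=\sum_iF_i(x+s(i))^2 .$$

Step 3 uses only the tables, and Step 2 takes at most $W$ evaluations. To see this, note that each $S_i$ meets at most $D-1$ others. Greedy coloring therefore divides the equations into at most $D$ classes, each with pairwise disjoint supports. One evaluation supplies one table entry for every equation of a class, and $|Y_i|\le W/D$.

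We use this search in place of the line search in [4].

**Algorithm 5.**

*Step 0.* Given $\beta$ and $M$, choose $x_0$ and any $B_0\in Z$. Put $k=0$.

*Step 1.* If $F(x_k)=0$, stop. Put $\Delta_k=2\beta\|F(x_k)\|$. If $B_k$ is nonsingular, let
$$d_k=-B_k^{-1}F(x_k),\qquad\alpha_k=\min\{1,\Delta_k/\|d_k\|\},\qquad t_k=\alpha_kd_k.$$
Otherwise let $\alpha_k=0$, and let $t_k$ be a null vector of $B_k$ of length $\Delta_k$.

*Step 2.* If $\|F(x_k+t_k)\|\le\frac12\|F(x_k)\|$, put $s_k=t_k$ and skip Step 3.

*Step 3.* Obtain $s_k$ from Algorithm 4 at $x_k$.

*Step 4.* Put $x_{k+1}=x_k+s_k$. Form $B_{k+1}$ from (2), using the trial step $t_k$. Increase $k$ by one and return to Step 1.

To analyze the search, we replace $F$ by $\beta F$, so that $\beta=1$ and $M=\kappa$. This does not change the step it returns. Assumption 1 then gives, for every $y\in\mathbb R^n$,
$$\|F(y)\|\ge\min\{\operatorname{dist}(y),r_0\},\qquad \kappa\operatorname{dist}(y)\ge\min\{\|F(y)\|,r_0\}. \tag{7}$$
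In the next two lemmas, $0<r=\|F(x)\|\le r_0$, the point $x^*$ is a zero nearest to $x$, and $u=x^*-x$. Thus $0<\|u\|\le r$.

**Lemma 6.** *Let Assumption 1 hold, and let $V=\{j:|u_j|>Km_j\}$. Then $\|u_V\|\le r/(8\kappa)$.*

*Proof.* For $l\ge0$ put
$$V_l=\{j:\hat u_j>\lambda^{2l}m_j\},\qquad a_l=\|u_{V_l}\|^2/r^2\le1 .$$
The sets $V_l$ decrease. By (5), every neighbor of an index in $V_{l+1}$ lies in $V_l$. Consider the points
$$y=x^*-u_{V_l},\qquad z=x^*-u_{V_l\setminus V_{l+1}} .$$

If $S_i$ meets $V_{l+1}$, then $S_i\subset V_l$, and so $F_i(y)=F_i(x)$. The squares of these components sum to at most
$$\sum_{j\in V_{l+1}}w_j^2\le\lambda^{-4l}\|\hat u\|^2\le\lambda^{-4l}\Gamma^2r^2 .$$
For every other $i$ we have $F_i(y)=F_i(z)$. Consequently,
$$\|F(y)\|\le\Gamma\lambda^{-2l}r+\|F(z)\|. \tag{8}$$
Since $\operatorname{dist}(x)=\|u\|$, we also have
$$\operatorname{dist}(y)\ge\|u\|-\|y-x\|=\|u\|-\sqrt{\|u\|^2-a_lr^2}\ge\frac{a_lr^2}{2\|u\|}\ge\frac{a_lr}{2}.$$
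By (7), it follows that $\|F(y)\|\ge a_lr/2$.

Let $l_0$ be the least integer with $\lambda^{2l_0}\ge256\kappa^2\Gamma$, and put $l_1=l_0+\lceil1024\kappa^4\rceil$. Suppose that $a_{l_1}>1/(64\kappa^2)$. For $l_0\le l<l_1$ we then have $\Gamma\lambda^{-2l}\le a_l/4$, so (8) gives $\|F(z)\|\ge a_lr/4$. The second inequality in (7) yields
$$\kappa r\sqrt{a_l-a_{l+1}}=\kappa\|z-x^*\|\ge a_lr/4 .$$
Therefore
$$\frac1{a_{l+1}}-\frac1{a_l}\ge\frac{a_l-a_{l+1}}{a_l^2}\ge\frac1{16\kappa^2}.$$
Summing gives $1/a_{l_1}\ge64\kappa^2$, a contradiction. Hence $a_{l_1}\le1/(64\kappa^2)$. Finally,
$$\lambda^{2l_1}\le256\kappa^2\Gamma\lambda^{2048\kappa^4+4}\le K,$$
so $V\subset V_{l_1}$. □

The set $H$ in the next lemma may be taken empty until Section 5.

**Lemma 7.** *Let Assumption 1 hold, and let $H$ be an index set with $\|u_H\|\le r/(8\kappa)$. There is an admissible $s$ with $s_H=0$ and $\|F(x+s)\|\le r/2$.*

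*Proof.* Obtain $v$ from $u$ by setting $u_j$ to zero whenever
$$j\in H,\qquad\text{or}\quad |u_j|>Km_j,\qquad\text{or}\quad |u_j|<\frac{m_j}{8\kappa\Gamma\sqrt p}.$$
Each of these three groups of entries has norm at most $r/(8\kappa)$. For the second this is Lemma 6. For the third it follows from $\|m\|\le\Gamma\|w\|\le\Gamma\sqrt p\,r$.

Let $\bar v_j$ be the maximum of $|v_{j'}|$ over the neighbors $j'$ of $j$. Then $\|\bar v\|\le\sqrt D\,r$. If $v_j=0$, put $s_j=0$. Otherwise let $h_j$ be the largest power of 2 not exceeding $\bar v_j/(8\kappa\sqrt D)$, and round $v_j$ toward zero to a multiple $s_j$ of $h_j$. Then $\|s-v\|\le r/(8\kappa)$, so $\|s-u\|\le r/(2\kappa)$. Assumption 1(ii) gives $\|F(x+s)\|\le r/2$.

It remains to show that $s(i)\in Y_i$. This is clear if $v(i)=0$. Otherwise choose $j\in S_i$ with $|v_j|$ maximal, and let $h$ be the largest power of 2 not exceeding $|v_j|/(8\kappa\sqrt D)$. Every $j'\in S_i$ satisfies $\bar v_{j'}\ge|v_j|$, so $s_{j'}$ is a multiple of $h$. Moreover, $|s_{j'}|\le|v_j|<16\kappa\sqrt D\,h$. Since the entry $u_j$ was retained and $m_j\ge\mu_i/\lambda$,
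$$K\mu_i\ge|v_j|\ge h>\frac{\mu_i}{128\kappa^2\Gamma\lambda\sqrt{pD}}\ge\frac{\mu_i}{K}.$$
Thus $s(i)\in Y_i$. □

We can now state the global result.

**Theorem 8.** *Let Assumption 1 hold. Algorithm 5 either stops at a zero or generates a sequence converging to a zero. Every iteration uses at most $W+1$ evaluations and satisfies*
$$\|F(x_{k+1})\|\le\tfrac12\|F(x_k)\|. \tag{9}$$
*For $0<\varepsilon<1$, a point with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ is therefore found within $1+(W+1)\lceil\log_2(1/\varepsilon)\rceil$ evaluations. Here*
$$W\le C(p,q)\,\kappa^{p+4}\quad\text{for every pattern},$$
$$W\le C(p,q,b,\nu)\,\kappa^p\ln(2\kappa)\quad\text{for mesh patterns}.$$

*Proof.* Inequality (9) follows by induction from Step 2 and Lemma 7. Step 2 takes one evaluation. Step 3 takes at most $W$, and its tables contain $F(x_{k+1})$.

For general patterns, $\ln K=O(\kappa^4\ln 2D)$. For mesh patterns, $\ln K=O(\ln(2D\kappa)+\nu\ln(1+b\kappa^4))$. The bounds on $W$ now follow from (6).

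An admissible step satisfies $|s_j|\le16\kappa\sqrt D\,K\lambda m_j$, and $\|t_k\|\le\Delta_k$. Hence $\|s_k\|\le C'\|F(x_k)\|$, with $C'$ independent of $k$. By (9), $x_k$ converges to some $x^*$, and
$$\|x_k-x^*\|\le2C'\|F(x_k)\|=O(2^{-k}). \tag{10}$$
Since $\operatorname{dist}(x_k)\to0$ and $X^*$ is closed, $x^*\in X^*$. □

Near a regular solution, the search is no longer called.

**Theorem 9.** *Let Assumption 1 hold, and let Algorithm 5 generate an infinite sequence with limit $x^*$. Suppose that $F'$ exists and is Lipschitz continuous near $x^*$, and that $F'(x^*)$ is nonsingular. Then $x_{k+1}=x_k-B_k^{-1}F(x_k)$ for all large $k$, and the convergence is Q-superlinear.*

*Proof.* Put $J=F'(x^*)\in Z$. The zero $x^*$ is isolated, so Assumption 1(i) gives $\|J^{-1}\|\le\beta$. For large $k$ we have $y_k=A_kt_k$, where
$$A_k=\int_0^1F'(x_k+\theta t_k)\,d\theta\in Z .$$
By (10) and $\|t_k\|\le\Delta_k$, we have $\|A_k-J\|_F=O(2^{-k})$. Summing (3) shows that $\|(B_k-J)t_k\|=o(\|t_k\|)$. Since $B_kt_k=-\alpha_kF(x_k)$,
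$$\|F(x_k)\|\ge\|B_kt_k\|\ge(\beta^{-1}-o(1))\|t_k\| .$$
Thus $\|t_k\|<\Delta_k$ for large $k$, which forces $B_k$ to be nonsingular and $\alpha_k=1$. Then
$$\|F(x_k+t_k)\|=\|(A_k-B_k)t_k\|=o(\|F(x_k)\|).$$
Step 2 therefore accepts $t_k$ for all large $k$. Since $\|F(x)\|$ and $\|x-x^*\|$ are comparable near $x^*$, the convergence is Q-superlinear. □

By Lemma 2, Theorems 8 and 9 both apply under the hypotheses of [4].

## 4. Patterns with Dense Columns

If one unknown occurs in every equation, then $q=n$, and Theorem 8 is not dimension-free. In this case we find the scales by experiment. The following search depends on the pattern's size only through $p$.

Let $G=2g+1$ be the least odd integer not less than $(C_0p\kappa)^9$, where $C_0$ is a large absolute constant. Put
$$R=\lceil4\kappa^2\ln(16\kappa)\rceil,\qquad \tau=\frac1{64\kappa^3},\qquad \eta=\frac{\tau}{2R},\qquad T=G^{p+1},$$
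$$Q=\{0\}\cup\{\pm(1-\eta)^a:\ a=0,\dots,g-1\}.$$
Thus $|Q|=G$. With $E=(3\kappa\sqrt{pT})^R$, we require
$$(1-\eta)^{g-1}E\le\frac\tau2,\qquad \kappa^2E^2G^p\exp(-G)\le\frac1{32},\qquad 16(R+2)\le G. \tag{11}$$
Here $R=O(\kappa^{5/2})$, $1/\eta=O(\kappa^{11/2})$, and $\ln E=O(p\kappa^{5/2}\ln G)$. Hence (11) holds once $G/\ln G$ exceeds a large absolute multiple of $p\kappa^8$. Since $G/\ln G\ge G^{8/9}/9$, a large $C_0$ ensures this.

We write $m\circ z$ for the entrywise product.

**Algorithm 10** (randomized search at $x$).

*Step 1.* Put $m^0=0$. For $l=0,\dots,R$, draw $z^{l,1},\dots,z^{l,T}$ independently and uniformly from $Q^n$, and evaluate $F(x+m^l\circ z^{l,t})$ for each $t$. If $l<R$, put
$$m^{l+1}_j=m^l_j+2\beta\Big(\sum_{t=1}^T\ \sum_{i:\,j\in S_i}F_i(x+m^l\circ z^{l,t})^2\Big)^{1/2}. \tag{12}$$

*Step 2.* Say that equation $i$ is *seen at $z$ in round $l$* if $z(i)=z^{l,t}(i)$ for some $t$. Choose $z\in Q^n$ to minimize the sum of $F_i(x+m^R\circ z)^2$ over the equations seen at $z$ in round $R$. Put $s=m^R\circ z$.

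*Step 3.* Evaluate $F(x+s)$. Return $s$ if $\|F(x+s)\|\le\frac12\|F(x)\|$. Otherwise start again.

**Theorem 11.** *Let Assumption 1 hold, and suppose that $\|F(y)\|\le M\operatorname{dist}(y)$ for all $y\in\mathbb R^n$. If $0<\|F(x)\|\le r_0$, Algorithm 10 returns after an expected number of evaluations at most*
$$(Cp\kappa)^{9p+18},$$
*where $C$ is an absolute constant. If this search is used in Step 3 of Algorithm 5, then (9), convergence to a zero, and Theorem 9 hold almost surely.*

*Proof.* Normalize $\beta=1$ and $M=\kappa$, and put $r=\|F(x)\|$. We show that one attempt succeeds with probability at least $1/2$.

For $z\in Q^n$ we have $\|F(x+m^l\circ z)\|\le\kappa(r+\|m^l\|)$. By (12), the quantity $r+\|m^l\|$ grows by a factor of at most $1+2\kappa\sqrt{pT}$ per round. Hence
$$r+\|m^l\|\le Er\qquad(0\le l\le R). \tag{13}$$

For the analysis only, we construct vectors $s^l=m^l\circ\zeta^l$ with $\zeta^l\in Q^n$. Each is determined by the rounds before $l$ and satisfies
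$$\|s^l\|\le lr,\qquad \delta_l:=\operatorname{dist}(x+s^l)\le r.$$
Start with $\zeta^0=0$.

Given $s^l$ with $l<R$, put $y=x+s^l$. By (7), $\|F(y)\|\ge\delta_l$. Conditionally on the earlier rounds, a given equation is unseen at $\zeta^l$ in round $l$ with probability at most $(1-G^{-p})^T\le\exp(-G)$. By Markov's inequality, outside an event of probability at most $4\exp(-G)$, the seen equations contribute at least $\frac34\|F(y)\|^2$ to $\|F(y)\|^2$. Assume that they do.

Let $x^*$ be a zero nearest to $y$, and put
$$u=x^*-y,\qquad V=\{j:|u_j|\le m_j^{l+1}-m_j^l\}.$$
For $j\notin V$, (12) shows that the seen equations containing $j$ contribute at most $u_j^2/4$. The equations with $S_i\subset V$ have the same values at $y$ as at $x^*-u_V$, so they contribute at most $\kappa^2\|u_V\|^2$. Therefore
$$\tfrac34\delta_l^2\le\tfrac14\delta_l^2+\kappa^2\|u_V\|^2 ,$$
that is, $\|u_V\|^2\ge\delta_l^2/(2\kappa^2)$.

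The vector $v=s^l+u_V$ thus satisfies $|v_j|\le m_j^{l+1}$, $\|v\|\le(l+1)r$, and
$$\operatorname{dist}(x+v)\le\|u-u_V\|\le\Big(1-\frac1{4\kappa^2}\Big)\delta_l .$$
Round each $v_j$ toward zero to a point of $m_j^{l+1}Q$, and call the result $s^{l+1}$. By (11) and (13),
$$\|s^{l+1}-v\|\le\eta\|v\|+(1-\eta)^{g-1}\|m^{l+1}\|\le\tau r .$$
Hence
$$\delta_{l+1}\le\Big(1-\frac1{4\kappa^2}\Big)\delta_l+\tau r\le r,$$
which completes the induction step.

With probability at least $1-4R\exp(-G)\ge3/4$, the construction reaches $l=R$. In that case
$$\delta_R\le\frac r{16\kappa}+4\kappa^2\tau r=\frac r{8\kappa},$$
so the minimum in Step 2 is at most $r^2/64$.

We must also bound the unseen equations at the minimizer. Let $U$ be the sum of $F_i(x+m^R\circ z)^2$ over all distinct pairs $(i,z(i))$ that are unseen in round $R$. For each $i$ there are at most $G^p$ possible restrictions $z(i)$. Conditionally on $m^R$, (11) and (13) give
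$$\mathbb E\,U\le\exp(-G)\,G^p\cdot G^{-n}\sum_{z\in Q^n}\|F(x+m^R\circ z)\|^2\le\frac{r^2}{32}.$$
Thus $U\le r^2/8$ with probability at least $3/4$.

Both events occur with probability at least $1/2$, and then
$$\|F(x+s)\|^2\le\frac{r^2}{64}+\frac{r^2}8<\frac{r^2}4 .$$
An attempt uses $(R+1)T+1\le G^{p+2}/2$ evaluations, so the expected total is at most $G^{p+2}$. Finally, (13) bounds the returned step by a fixed multiple of $\|F(x)\|$. The convergence proofs of Theorems 8 and 9 use only this bound and (9). □

## 5. A Lower Bound and the Arithmetic Cost

We first show that the power $\kappa^p$ and the factor $\ln(1/\varepsilon)$ are both necessary under Assumption 1. The proof iterates the classical device of hiding a small ball [19].

**Theorem 12.** *Let the pattern contain the diagonal and have a row with $p$ entries. Let $\kappa\ge64$ and $0<\varepsilon<1/2$. There is a starting point $x_0$ with the following property. For every deterministic or randomized method that uses only values of $F$, there is a Lipschitz map $F$ with this pattern such that*

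(i) *$F$ has a unique zero $x^*$, and $\frac12\|x-x^*\|\le\|F(x)\|\le\frac\kappa2\|x-x^*\|$ for all $x$;*

(ii) *the expected number of evaluations made before one satisfies $\|F(x)\|\le\varepsilon\|F(x_0)\|$ is at least*
$$\frac14\Big(\frac\kappa{32}\Big)^p\left\lfloor\frac{\ln(1/(2\varepsilon))}{\ln\kappa}\right\rfloor .$$

*Proof.* Put $a=\kappa/4$. An open ball of radius $a/2$ in $\mathbb R^p$ contains $N\ge(a/8)^p\ge2$ disjoint open unit balls. This follows by taking a maximal 2-separated set in the concentric closed ball of radius $a/2-1$ and comparing volumes.

Let $U_0$ be the open unit ball, with center $c_0=0$. Given $U_{l-1}$, fix $N$ disjoint open balls of radius $a^{-l}$ in the ball with center $c_{l-1}$ and radius $a^{1-l}/2$. Choose one of them uniformly at random as $U_l$, with center $c_l$. Put $y^*=\lim c_l$. With $t_+=\max\{t,0\}$, define
$$f(y)=\big(\|y\|-\tfrac12\big)_++\sum_{l\ge1}a^{1-l}\min\big\{1,(2a^l\|y-c_l\|-1)_+\big\}.$$
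Each term is $2a$-Lipschitz, and the regions where different terms vary have disjoint interiors. Hence $f$ is $2a$-Lipschitz. Also $f(y^*)=0$.

If $\|y\|\ge1/2$, then $f(y)\ge\|y\|+1/2\ge\|y-y^*\|$. If $\|y\|<1/2$ and $y\ne y^*$, let $l$ be the first index with $y\notin U_l$. Then $\|y-y^*\|\le2a^{1-l}\le2f(y)$.

Choose $i$ with $|S_i|=p$, and regard $x(i)$ as a point of $\mathbb R^p$. Put $F_i(x)=f(x(i))$, put $F_j(x)=x_j$ for $j\notin S_i$, and let the remaining components vanish. Then (i) holds.

Take $x_0=e_i$, so that $\|F(x_0)\|\le2$. Let $\ell=\lfloor\ln(1/(2\varepsilon))/\ln\kappa\rfloor$, which we may assume positive. A successful point has $x(i)\in U_\ell$, since otherwise $f(x(i))\ge a^{1-\ell}>2\varepsilon$. We may also assume that the method succeeds almost surely.

Fix $1\le l\le\ell$, the balls $U_1,\dots,U_{l-1}$, and the random choices of the method. Until it evaluates a point with $x(i)\in U_l$, the answers do not depend on $U_l,U_{l+1},\dots$. Until then it therefore follows one fixed sequence of points. Each point lies in at most one of the $N$ candidates for $U_l$. Hence the expected number of evaluations with $x(i)\in U_{l-1}\setminus U_l$, before the first with $x(i)\in U_l$, is at least $(N-1)/2\ge N/4$.

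Different values of $l$ count different evaluations. The average cost over the random balls is thus at least $\ell N/4$, and some choice of the balls gives (ii). □

For a mesh pattern containing the diagonal, with $p,q,b,\nu$ fixed and $\varepsilon\le1/(2\kappa)$, Theorems 8 and 12 differ by a factor $O(\ln^2\kappa)$. In particular, the optimal count for tridiagonal systems under Assumption 1 is $\kappa^3\ln(1/\varepsilon)$, up to logarithmic factors in $\kappa$.

We turn to the work done between evaluations. Real arithmetic operations, comparisons, square roots, and extraction of a binary exponent each have unit cost.

**Theorem 13.** *Let Assumption 1 hold.*

(i) *For a banded pattern $S_i=\{j:|j-i|\le b_0\}$, an iteration of Algorithm 5 takes at most $C(b_0)\,n\,\kappa^{2p}\ln^2(2\kappa)$ operations.*

(ii) *For a mesh pattern and $0<\|F(x)\|\le r_0$, an admissible step that halves the residual can be found in at most $C(p,q,b,\nu,\kappa)\,n$ operations. Repeating this search reduces the residual by a factor $\varepsilon<1/2$ in $O(n\ln(1/\varepsilon))$ operations.*

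*Proof.* The weight $\lambda^{-\|j-j'\|_1/b}$ is a product over the axes. The envelope can therefore be computed by one forward and one backward sweep along each axis. Forming the tables takes $O(npW)$ operations.

(i) Each unknown occurs in consecutive equations. Vectors $y^i\in Y_i$ therefore come from one admissible step exactly when $y^i$ and $y^{i+1}$ agree on $S_i\cap S_{i+1}$ for every $i$. Step 3 of Algorithm 4 is thus a shortest path problem with $n$ layers of at most $W$ nodes. Dynamic programming solves it in $O(npW^2)$ operations. A banded QR factorization supplies $d_k$, or a null vector, in $O(np^2)$ operations, and (2) takes $O(np)$.

(ii) We use the shifting technique of Hochbaum and Maass [20], with the notation of Lemma 7. Let $k=\lceil64\nu\kappa^2\rceil$. For $a=0,\dots,k-1$, let $H_a$ consist of the mesh points $j$ such that $\lfloor j_t/b\rfloor\equiv a\pmod k$ for some coordinate $t$. Each point lies in at most $\nu$ of these sets. Hence some $a$ satisfies
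$$\|u_{H_a}\|^2\le\frac{\nu r^2}k\le\frac{r^2}{64\kappa^2}.$$
By Lemma 7, it suffices to minimize over the admissible steps that vanish on $H_a$, for each $a$, and to keep the best.

The complement of $H_a$ consists of cells with at most $(kb)^\nu$ points each. Points in different cells differ by more than $b$ in some coordinate, so each $S_i$ meets at most one cell. The minimization splits into at most $n$ independent problems, each involving at most $q(kb)^\nu$ tables. Enumeration solves each of them at a cost independent of $n$. □

Some restriction on the pattern is needed in Theorem 13. We use the hardness of stable 3SAT, due to Paradise [21], in the following form. There are constants $b_1,C_1$ and a polynomial-time reduction from SAT to 3SAT whose output formulas have two properties. Every variable occurs in at most $b_1$ clauses. If the formula is satisfiable, every assignment that violates $k$ clauses is within Hamming distance $C_1k$ of a satisfying assignment.

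**Proposition 14.** *There are constants $p,q,\kappa$ for which the following task is NP-hard: given an explicit piecewise linear $F$ satisfying Assumption 1 with these constants and $x_0=0$, find $x$ with $\|F(x)\|\le\|F(0)\|/(3n)$.*

*Proof.* Take a formula as above, with an unknown $\xi_j$ for each variable and an unknown $z_c$ for each clause. For a variable $j$ in clause $c$, let $\sigma_{cj}\in\{0,1\}$ be the value that makes its literal true. The components of $F$ are
$$\min\{|\xi_j|,|\xi_j-1|\}\qquad\text{and}\qquad |z_c|+\min_{j\in c}|\xi_j-\sigma_{cj}| .$$
Then $p\le4$, $q\le b_1+1$, and $F$ is Lipschitz with constant $\sqrt{2(b_1+1)}$. Its zeros are the satisfying assignments, with $z=0$.

Given $x=(\xi,z)$, let $\bar\xi$ be a Boolean vector nearest to $\xi$. Then $\|x-(\bar\xi,0)\|\le\|F(x)\|$. Each clause violated by $\bar\xi$ gives a component of $F(x)$ that is at least $1/2$, so there are at most $4\|F(x)\|^2$ such clauses. For a satisfiable formula, it follows that
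$$\operatorname{dist}(x)\le(1+2\sqrt{C_1})\|F(x)\|.$$
Thus Assumption 1 holds with a fixed $\kappa$.

Since $\|F(0)\|\le\sqrt n$, the required point has $\|F(x)\|<1/2$ and rounds to a satisfying assignment. A polynomial-time algorithm for the task, followed by a check of its output, would decide SAT. □

## 6. Remarks

Under the hypotheses used in [4], and more generally under a two-sided error bound, a sparse system can be solved at a global linear rate per evaluation that depends only on $p$, $q$, and $\kappa$. Neither the dimension nor a Lipschitz constant of $F'$ enters. The fast local convergence of Schubert's method is retained.

These are complexity results in exact arithmetic. The constants are large and have not been optimized, and we make no claim of practical efficiency. The bounds are uniform in $n$ for families with bounded $\kappa$, whereas $\kappa$ usually grows when a differential equation is discretized more finely without preconditioning. The searches use upper bounds for $\beta$ and $M$. If none are known, one can double both guesses whenever Algorithm 4 fails to halve the residual, which happens only finitely often.

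The hard problems in Theorem 12 and Proposition 14 satisfy the error bound but do not have nonsingular Jacobians. Two questions therefore remain for the smaller class of Lemma 2. We do not know whether the power $\kappa^p$ is necessary there. Nor do we know whether, for fixed $p$, $q$, and $\kappa$, every pattern admits a polynomial-time method whose cost is independent of the smoothness of $F'$.
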